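# The Exact Integral-Gain Limit of PI Lagrangian Flows with a Single Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much integral action the proportional-integral Lagrangian flow tolerates on non-convex problems with one nonlinear equality constraint. The available global convergence theorem requires a large $k_p$ and $k_i<\underline m k_p^2$, where $\underline m$ bounds the squared norm of the constraint gradient from below. We relax this condition to $k_i\le\kappa_0\underline m k_p^2$, with $\kappa_0\approx3.045$, and prove that no larger constant works. More generally, we find the exact threshold on $k_i/k_p^2$ for given lower and upper gradient bounds. The threshold cannot be detected on bounded sets of initial conditions. Under an additional Lipschitz assumption, for every $k_i>0$ the region of attraction contains a ball of radius proportional to $k_p$, and this order is optimal.

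## 1. Introduction

An equality-constrained optimization problem can be treated as a regulation problem, with the Lagrange multiplier as input and the constraint violation as output. Integral control yields the primal-dual gradient dynamics [3]. Proportional-integral (PI) control, proposed in [2], yields a primal-dual flow of the augmented Lagrangian [4], [5]. Global convergence for strongly convex objectives and affine constraints is studied in [2]–[4].

Pirrera et al. [1] treat nonlinear constraints and objectives that are strongly convex only on the feasible manifold. Their Theorem 3 requires a large proportional gain and the upper bound $k_i<\underline m k_p^2$ on the integral gain. Exact gain conditions are available in related settings: Liu and Hu [6] obtain a local stability boundary for one active constraint, and Zhao [7] characterizes PI gain regions for uncertain first-order plants. Neither describes the global effect of motion along the level sets of a nonlinear constraint.

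We ask whether an upper bound on $k_i$ is needed when there is only one constraint, as in the example of [1], and what the best bound is. One might expect that none is needed. At high gain, the state oscillates along a gradient line of the constraint, and this one-dimensional motion dissipates energy for every $k_i$.

We show that this expectation is correct up to distances of order $k_p$ from the solution and false beyond them. There, the objective can move the state to another gradient line within a single oscillation. The state can then leave the feasible set along a steep line and return along a shallow one, which may sustain the oscillation. This mechanism determines the exact bound on $k_i/k_p^2$.

The bound coincides with the stability limit of a damped oscillator with arbitrarily varying stiffness. That linear problem is classical; see Levin [8], to whom we believe the constant $\kappa_0$ is due, and the worst-case switching analyses [9], [10]. Our contribution is to prove that it governs the PI flow. The main step is to realize the worst switching law, to any accuracy, by one smooth optimization problem that does not depend on the gains.

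#### Outline

Section 2 defines the setting and the threshold. Sections 3 and 4 prove convergence below it and failure above it. Section 5 treats arbitrary integral gains. Section 6 collects consequences, Section 7 gives a contrasting example with two constraints, and Section 8 concludes.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\nabla q$ for the transposed Jacobian of $q$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the gains or on the initial condition.

## 2. Problem statement and Background

Let $n\ge2$ and let $f,h:\mathbb R^n\to\mathbb R$ be smooth. To minimize $f(x)$ subject to $h(x)=0$, we use the PI dynamics

$$\dot x=-\nabla f(x)-\lambda\nabla h(x),\qquad \lambda=k_ph(x)+k_iz,\qquad \dot z=h(x),\tag{1}$$

with $k_p,k_i>0$. We set $\gamma\doteq k_i/k_p^2$ and fix $0<\underline m<\overline m$.

**Assumption 1.** The function $H\doteq\|\nabla h\|^2$ takes values in $[\underline m,\overline m]$. There is a smooth $q:\mathbb R^n\to\mathbb R^{n-1}$ with $\nabla q^\top\nabla h=0$ such that $\Phi=(h,q)$ is a diffeomorphism of $\mathbb R^n$, and $\Phi,\Phi^{-1}$ are globally Lipschitz.

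We use the coordinates $(y,\eta)=\Phi(x)$ and put $F\doteq f\circ\Phi^{-1}$ and $Q\doteq\nabla q^\top\nabla q$. Then $\underline qI\preceq Q\preceq\overline qI$ for some $\underline q,\overline q>0$.

**Assumption 2.** The function $\tilde f\doteq F(0,\cdot)$ is $\rho$-strongly convex, and $\varphi\doteq-\nabla h^\top\nabla f/H$ is globally Lipschitz.

We call such problems *admissible*. They have a unique minimizer $x^\star=\Phi^{-1}(0,\eta^\star)$, with multiplier $\lambda^\star=\varphi(x^\star)$. The equilibrium of (1) is $(x^\star,z^\star)$, where $z^\star=\lambda^\star/k_i$.

**Remark 1.** Every single-constraint problem covered by [1, Theorem 3] is admissible for some $\overline m$, since $\Phi$ is assumed Lipschitz there. That theorem also imposes [1, Assumption 5], namely

$$\|(Q\nabla_\eta F)(y,\eta)-(Q\nabla_\eta F)(0,\eta)\|\le C|y|.\tag{2}$$

Our convergence results do not use (2), while our counterexample satisfies it.

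By orthogonality, $\varphi=-\partial_yF$, and (1) becomes

$$\dot y=H(\varphi-\lambda),\qquad\dot\eta=-Q\nabla_\eta F,\qquad\dot z=y.\tag{3}$$

Let $L$ be a Lipschitz constant of $\varphi$ in the coordinates $(y,\eta)$. Since $\partial_y\nabla_\eta F=-\nabla_\eta\varphi$,

$$\|\nabla_\eta F(y,\eta)-\nabla\tilde f(\eta)\|\le L|y|.\tag{4}$$

Define $\Delta\doteq\tilde f(\eta)-\tilde f(\eta^\star)$, $g\doteq\|\nabla\tilde f(\eta)\|$ and $r\doteq\varphi-\lambda^\star$. Strong convexity gives $g^2\ge2\rho\Delta$ and $g\ge\rho\|\eta-\eta^\star\|$. Hence, by (3), (4) and Young's inequality,

$$\dot\Delta\le-\tfrac12\underline q\,g^2+Cy^2,\qquad r^2\le C(g^2+y^2).\tag{5}$$

Next, let $Y\doteq k_py$, $v\doteq\lambda^\star-\lambda$ and $w\doteq k_iz-\lambda^\star=-(Y+v)$. With a prime denoting $k_p^{-1}\,d/dt$,

$$Y'=H(v+r),\qquad v'=-H(v+r)-\gamma Y,\qquad w'=\gamma Y.\tag{6}$$

In particular, $P\doteq\frac12(v^2+w^2)$ satisfies

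$$P'=-Hv(v+r)+\gamma(v^2-w^2).\tag{7}$$

If $r=0$, the time change $ds=k_pH\,dt$ turns (6) into

$$Y_{ss}+Y_s+\kappa Y=0,\qquad\kappa=\gamma/H.\tag{8}$$

For $\alpha>0$ and $\beta>1/4$, define

$$T(\alpha,\beta)\doteq\int_0^\infty\frac{dp}{p^2+p+\alpha}+\int_{-\infty}^0\frac{dp}{p^2+p+\beta},\qquad\mu(\alpha,\beta)\doteq\sqrt{\beta/\alpha}\;e^{-T(\alpha,\beta)/2}.$$

**Result 1 (Switched oscillator, cf. [9], [10]).** In (8), take $\kappa=\beta$ for $Y<0$ and $\kappa=\alpha$ for $Y\ge0$. The solution starting at rest from $Y=-1$ has positive velocity until it stops at $Y=\mu(\alpha,\beta)$.

*Proof.* The ratio $p=Y_s/Y$ obeys $p_s=-(p^2+p+\kappa)$. It runs from $0$ to $-\infty$ and then from $+\infty$ to $0$, in total time $T(\alpha,\beta)$. The quantity $E=Y_s^2+YY_s+\kappa Y^2$ is continuous at the switch and obeys $E_s=-E$. Thus $\alpha Y^2=\beta e^{-T}$ at the final time. ∎

We define the threshold $\gamma^\star>\underline m/4$ by

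$$T\big(\gamma^\star/\overline m,\ \gamma^\star/\underline m\big)=\log(\overline m/\underline m).\tag{9}$$

The function $\gamma\mapsto T(\gamma/\overline m,\gamma/\underline m)$ decreases strictly from $+\infty$ to $0$ on $(\underline m/4,\infty)$, so $\gamma^\star$ exists and is unique. On this interval, $\mu(\gamma/\overline m,\gamma/\underline m)-1$ has the sign of $\gamma-\gamma^\star$.

## 3. Stability analysis below the threshold

We first construct a storage function for (6). Its main term is a generalized first integral, as in [9], [10].

**Lemma 1 (Uniform dissipation).** Fix $\overline\gamma\in(0,\gamma^\star)$. For every $\gamma\in(0,\overline\gamma]$ there is a positive definite $C^1$ function $W(Y,v)$, homogeneous of degree two, such that along (6)

$$W'\le-(Y^2+v^2)+Cr^2,\tag{10}$$

with $C$ independent of $\gamma$.

*Proof.* If $\gamma\le\underline m/2$, then (7) gives $P'\le-\underline mv^2/4+\overline mr^2$. Moreover, $(w^2/\gamma)'=-2w(v+w)\le v^2-w^2$. Since $Y^2+v^2\le3(v^2+w^2)$, we can take $W=3(8P/\underline m+w^2/\gamma)$.

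By compactness, it remains to find one $W$ that works for all $\gamma$ near a given $\gamma_1\in[\underline m/2,\overline\gamma]$. Choose $0<\alpha<\gamma_1/\overline m$ with $\mu(\alpha,\gamma_1/\underline m)<1$. Since $\mu(\alpha,\beta)\to\infty$ as $\beta\to\infty$, there is $\beta>\gamma_1/\underline m$ with $\mu(\alpha,\beta)=1$.

Put $\kappa^\circ=\alpha$ where $Yv>0$ and $\kappa^\circ=\beta$ where $Yv<0$. Off the axes, define

$$E\doteq v^2+Yv+\kappa^\circ Y^2,\qquad W_0\doteq\frac E{\kappa^\circ}\exp\Big(-\int_0^{v/Y}\frac{dp}{p^2+p+\kappa^\circ}\Big).$$

At $v=0$, both one-sided limits of $W_0$ equal $Y^2$. At $Y=0$, they are positive multiples of $v^2$ with ratio $\mu(\alpha,\beta)^2=1$. Thus $W_0$ extends to a continuous positive definite function. Differentiation gives

$$\nabla W_0=\frac{2W_0}E\,(v+\kappa^\circ Y,\ v).$$

The limits of this gradient are $(2W_0/Y,0)$ at $v=0$ and $(2W_0/v)(1,1)$ at $Y=0$, from either side. Hence $W_0$ is $C^1$.

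Let $X_\kappa\doteq(v,-v-\kappa Y)$. For $\kappa\in(\alpha,\beta)$, the derivative

$$\nabla W_0\cdot X_\kappa=\frac{2W_0}E(\kappa^\circ-\kappa)Yv$$

is negative off the axes and zero on them. To make it negative on the axes too, consider the $C^1$ function $R\doteq Yv(Y^2-v^2)/(Y^2+v^2)$. The derivative $\nabla R\cdot X_\kappa$ equals $-v^2$ at $Y=0$ and $-\kappa Y^2$ at $v=0$.

Fix a compact interval $J\subset(\alpha,\beta)$ whose interior contains $[\gamma_1/\overline m,\gamma_1/\underline m]$. By compactness of the unit circle and homogeneity, for small $\theta>0$ the function $W=W_0+\theta R$ is positive definite and satisfies

$$\nabla W\cdot X_\kappa\le-(Y^2+v^2)/C\qquad\text{for all }\kappa\in J.$$

System (6) reads $(Y,v)'=H[X_{\gamma/H}+r(1,-1)]$, and $\gamma/H\in J$ for $\gamma$ near $\gamma_1$. Young's inequality and a rescaling of $W$ give (10). ∎

**Theorem 1 (Global convergence).** Consider an admissible problem and fix $\overline\gamma\in(0,\gamma^\star)$. There is $k_p^\star$ such that, if

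$$k_p\ge k_p^\star,\qquad0<k_i\le\overline\gamma k_p^2,$$

then $(x^\star,z^\star)$ is globally asymptotically stable for (1). All trajectories converge exponentially, with a common rate. If $\nabla\tilde f$ is globally Lipschitz, the equilibrium is globally exponentially stable.

*Proof.* Let $V\doteq\Delta+k_p^{-2}W$, with $W$ from Lemma 1. By (5) and (10),

$$\dot V\le-\Big(\frac{\underline q}2-\frac C{k_p}\Big)g^2-\frac{Y^2+v^2}{k_p}+C\big(k_p^{-2}+k_p^{-3}\big)Y^2.$$

For $k_p$ above a bound independent of $\gamma$, this gives

$$\dot V\le-\frac{\underline q}4g^2-\frac{Y^2+v^2}{2k_p}.$$

Since $g^2\ge2\rho\Delta$ and $W$ is homogeneous of degree two, $V$ decays exponentially. The function $V$ is bounded below by a positive multiple of the squared distance to the equilibrium. If $\nabla\tilde f$ is Lipschitz, it is also bounded above by such a multiple. The claims follow. ∎

## 4. Loss of convergence above the threshold

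In (1), the value of $H$ is determined by the position $x$ and cannot be switched freely. To reproduce Result 1, we first build a constraint with steep and shallow gradient lines side by side. Its graph is an inclined plane into which a winding road has been cut.

**Lemma 2 (Steep and shallow gradient lines).** For every $\epsilon>0$ there are $h,q:\mathbb R^2\to\mathbb R$ satisfying Assumption 1, and constants $\omega\in(0,1)$ and $\Pi>0$, with the following properties. As functions of $(y,\eta)$, $H$ and $Q$ are globally Lipschitz and $\Pi$-periodic in $y$. Moreover:

(a) if $|\eta|\ge1$, then $Q=1$ and $1/H\le1/\overline m+\epsilon$;

(b) $\displaystyle\frac1\Pi\int_0^\Pi\max_{|\eta|\le\omega}\Big(\frac1{\underline m}-\frac1{H(y,\eta)}\Big)dy\le\epsilon$.

The next lemma shows that an oscillation can lose amplitude only if its stiffness deviates from the switching law of Result 1. Let $G^\circ(\xi)=1/\underline m$ for $\xi<0$ and $G^\circ(\xi)=1/\overline m$ for $\xi\ge0$.

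**Lemma 3 (Loss of amplitude).** Fix $\underline\gamma>\gamma^\star$ and put $\overline\delta=\underline\gamma^{-1/2}$. There are $B,\epsilon_0>0$, depending only on $\underline m,\overline m,\underline\gamma$, with the following property. Suppose that $\xi$ solves

$$\xi_{ss}+\delta\xi_s+G(s)\xi=e(s),\qquad s\ge0,\tag{11}$$

where $0\le\delta\le\overline\delta$, and $G,e$ are continuous with $1/\overline m\le G\le1/\underline m$ and $|e|\le\epsilon_0(1+|\xi_s|)$. Suppose also that $\xi(0)=-1$ and $|\xi(s)|<1$ for all $s>0$. Then $u\doteq\xi_s$ is positive on a maximal interval $(0,S)$, with $0<S\le\infty$, and

$$u\le B\ \text{ on }(0,S),\qquad\int_0^S|G-G^\circ(\xi)|\,u\,ds\ge\epsilon_0.\tag{12}$$

The lemmas are proved in Appendices A and B. We now design an objective that selects the gradient line.

**Theorem 2 (Persistent constraint violation).** For every $\underline\gamma>\gamma^\star$ there are an admissible problem on $\mathbb R^2$ satisfying (2), and constants $\epsilon,k_i^\star>0$, with the following property. Let $k_p>0$ and $k_i\ge\max\{\underline\gamma k_p^2,k_i^\star\}$. Every trajectory of (1) with

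$$0\le q(x(0))\le3,\qquad|h(x(0))|\ge\sqrt{k_i}/\epsilon,$$

and with arbitrary $z(0)$, satisfies

$$\limsup_{t\to\infty}|h(x(t))|\ge\epsilon\,|h(x(0))|.$$

*Proof.* **Construction.** Take $B,\epsilon_0$ from Lemma 3. Choose $\epsilon\in(0,1/3)$ with $(3+6/\underline m)\epsilon<\epsilon_0$, and take $h,q,\omega,\Pi$ from Lemma 2. Then choose $K>0$ such that

$$3\exp\big(-\underline qK/(\overline mB)\big)\le\omega.\tag{13}$$

Let $\psi_0,\psi_1\ge0$ be smooth functions with unit integral, compactly supported in $(1-\epsilon,1)$ and $(\epsilon,2\epsilon)$, respectively. Let $\zeta$ be smooth, compactly supported and equal to one near $[0,3]$. With $A_j\doteq\epsilon^{-j}$, define $f=F\circ\Phi$ by

$$F(y,\eta)=\frac{\eta^2}2+\frac K2\zeta(\eta)\sum_{j\ge1}A_j\Big[\psi_0\Big(\frac{|y|}{A_j}\Big)\eta^2+\psi_1\Big(\frac{|y|}{A_j}\Big)(\eta-3)^2\Big].\tag{14}$$

The $j$-th term is supported in $A_{j-1}<|y|<A_j$. Hence $F$ is smooth, $\tilde f=\eta^2/2$, and $\partial_y^2F$ and $\partial_y\partial_\eta F$ are bounded. Assumption 2 follows. By (4), the left side of (2) is at most

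$$\overline qL|y|+|\eta|\,|Q(y,\eta)-Q(0,\eta)|.$$

Since $Q$ is Lipschitz and equals one for $|\eta|\ge1$, condition (2) holds.

We have $\partial_\eta F\le0$ at $\eta=0$ and $\partial_\eta F>0$ at $\eta=3$, so the strip $0\le\eta\le3$ is forward invariant. Solutions in it exist for all $t\ge0$, because (3) has linear growth.

**Reduction to Lemma 3.** Take $k_i^\star\ge\max\{1,\Pi^2\}$, to be increased below. Let $A$ be the largest $A_j$ not exceeding $|y(0)|$. Then $A>\epsilon|y(0)|\ge\sqrt{k_i}$.

Suppose, for a contradiction, that $\limsup|y|<A$. There is then a last time $t_0$ at which $|y|=A$. Put $\xi=\pm y/A$, with the sign chosen so that $\xi(t_0)=-1$. Introduce the time $s$ by $ds=\sqrt{k_i}H\,dt$, with $s=0$ at $t_0$. From (3), $y_s=(\varphi-\lambda)/\sqrt{k_i}$. Differentiating again gives (11) with

$$\delta=\frac{k_p}{\sqrt{k_i}},\qquad G=\frac1H,\qquad e=\pm\frac{\varphi_s}{A\sqrt{k_i}}.$$

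Here $|\varphi_s|\le L(A|\xi_s|+|\eta_s|)$, and $|\eta_s|\le\overline q(3+LA)/(\underline m\sqrt{k_i})\le CA$. Thus

$$|e|\le Ck_i^{-1/2}(1+|\xi_s|),$$

and Lemma 3 applies if $k_i^\star$ is large.

We follow the trajectory on $(0,S)$, where $\xi$ increases. Since $A\ge\sqrt{k_i}$ and $u\le B$,

$$A\,dt\ge d\xi/(\overline mB).\tag{15}$$

For $\epsilon\le|\xi|\le1$, Eqs. (3) and (14) give

$$\dot\eta=-Q\big[\eta+KA\psi_0(|\xi|)\,\eta+KA\psi_1(|\xi|)(\eta-3)\big].\tag{16}$$

We estimate the integral in (12) over the traversed parts of $I_-=[-1+\epsilon,-2\epsilon]$ and $I_+=[2\epsilon,1-\epsilon]$.

**Motion toward the feasible set.** Before reaching $I_-$, the trajectory crosses the support of $\psi_0(|\xi|)$. By (13), (15) and (16), it enters $I_-$ with $\eta\le\omega$. On $I_-$ we have $\dot\eta=-Q\eta$, so $\eta$ stays in $[0,\omega]$. The corresponding range of $y$ is covered by at most $A/\Pi+1$ periods. By Lemma 2(b), the contribution of $I_-$ is at most $(1+\Pi/A)\epsilon\le2\epsilon$.

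**Motion away from the feasible set.** For large $k_i^\star$, Eq. (11) gives $u_s\le-\epsilon/(2\overline m)$ once $\xi\ge\epsilon$. This part of $(0,S)$ therefore has length at most $2\overline mB/\epsilon$, and lasts at most $C/\sqrt{k_i}$ in the original time. For $\xi\in[\epsilon,1-\epsilon]$, Eq. (16) gives

$$\frac d{dt}(3-\eta)\le3\overline q-\underline qKA\psi_1(\xi)(3-\eta).$$

The support of $\psi_1$ is crossed before $I_+$ is reached. By (13) and (15), on $I_+$ we have $3-\eta\le\omega+C/\sqrt{k_i}\le2$ for large $k_i^\star$. Thus $\eta\ge1$, and by Lemma 2(a) the contribution of $I_+$ is at most $\epsilon$.

The rest of $[-1,1]$ has length $6\epsilon$ and contributes at most $6\epsilon/\underline m$. The total is at most $(3+6/\underline m)\epsilon<\epsilon_0$, contradicting (12). ∎

**Remark 2.** The failing initial conditions have nonempty interior and include the usual initialization $z(0)=0$. Adding $\frac12(x_3^2+\dots+x_n^2)$ to $f$ extends the theorem to every $n\ge2$.

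## 5. Stability analysis for arbitrary integral gain

The trajectories of Theorem 2 start far from the solution. We now show that this is unavoidable under the following condition, which problem (14) satisfies.

**Assumption 3.** The functions $H$ and $\nabla\tilde f$ are globally Lipschitz.

**Theorem 3 (Region of attraction).** Let Assumptions 1–3 hold. There are $k_p^\star,c>0$ such that the following statements hold for all $k_p\ge k_p^\star$ and all $k_i>0$.

(i) A trajectory of (1) converges exponentially to $(x^\star,z^\star)$ whenever

$$\|x(0)-x^\star\|^2+k_i|z(0)-z^\star|^2\le c^2k_p^2.$$

(ii) If $\nabla_\eta F-\nabla\tilde f$ is bounded on $\mathbb R^n$, every trajectory converges exponentially.

*Proof.* For $\gamma\le\underline m/4$, both claims follow from Theorem 1. Let $\gamma>\underline m/4$. We use a storage function of Lur'e type [11]:

$$W\doteq\frac P\gamma+2k_p^2U,\qquad U(y,\eta)\doteq\int_0^y\frac{\sigma\,d\sigma}{H(\sigma,\eta)}.$$

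We have $y^2/\overline m\le2U\le y^2/\underline m$, and Assumption 3 gives $\|\nabla_\eta U\|\le Cy^2$. Using (6), (7) and $v^2-w^2=-Y^2-2Yv$,

$$\begin{aligned}W'&=-\frac H\gamma v(v+r)-Y^2+2Yr+2k_p\nabla_\eta U\cdot\dot\eta\\&\le-\frac{\underline m}{2\gamma}v^2-\Big(\frac12-\frac{C\|\dot\eta\|}{k_p}\Big)Y^2+Cr^2.\end{aligned}$$

Choose $c_1>0$ so that the bracket is at least $1/4$ when $\|\dot\eta\|\le c_1k_p$.

Uniformly in $\gamma>\underline m/4$, the function $W$ is comparable to both $Y^2+v^2/\gamma$ and $Y^2+w^2/\gamma$. Hence $V\doteq\Delta+k_p^{-2}W$ is comparable to $\|x-x^\star\|^2+k_i|z-z^\star|^2$, uniformly in the gains. Using (5) as in Theorem 1, for large $k_p$ we obtain

$$\dot V\le-\frac{\underline q}4g^2-\frac1{8k_p}\Big(Y^2+\frac{\underline m}\gamma v^2\Big)\le-\frac VC\qquad\text{whenever }\|\dot\eta\|\le c_1k_p.\tag{17}$$

By (4) and Assumption 3, $\|\dot\eta\|\le C\sqrt V$. Thus (17) holds on $\{V\le c_2k_p^2\}$ for some $c_2>0$ independent of the gains. This set is forward invariant, which proves (i).

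Under the hypothesis of (ii), $\dot\Delta\le-\underline q\rho\Delta+C$. Hence $\eta$ is bounded, solutions exist for all $t\ge0$, and eventually $\Delta\le C$ and $\|\dot\eta\|\le C$. For large $k_p^\star$, inequality (17) holds from that time on. ∎

## 6. Further comments

We first identify the best constant in the gain condition of [1]. Let $\kappa_0>1/4$ be the unique solution of

$$\int_{-\infty}^0\frac{dp}{p^2+p+\kappa_0}=\log\kappa_0.$$

Numerically, $\kappa_0\approx3.045$.

**Corollary 1 (Optimal constant).** Fix $\underline m,\kappa>0$. The conclusion of Theorem 1 holds with $\overline\gamma=\kappa\underline m$, for every $\overline m$ and every admissible problem, if and only if $\kappa\le\kappa_0$. The same is true if (2) is also imposed.

*Proof.* The solution in Result 1 crosses zero with speed $u_0(\beta)$, where

$$u_0(\beta)^2=\beta\exp\Big(-\int_{-\infty}^0\frac{dp}{p^2+p+\beta}\Big).$$

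This speed is strictly increasing in $\beta$ and equals one at $\kappa_0$. After the crossing, $(Y+Y_s)_s=-\alpha Y<0$, so $\mu(\alpha,\beta)<u_0(\beta)$. Therefore $\gamma^\star>\kappa_0\underline m$ for every $\overline m$, and Theorem 1 gives sufficiency.

For $\alpha=0$, the solution after the crossing is $u_0(\beta)(1-e^{-s})$. By continuous dependence, $\mu(\alpha,\beta)\to u_0(\beta)$ as $\alpha\to0$. If $\kappa>\kappa_0$, it follows that $\gamma^\star<\kappa\underline m$ for large $\overline m$, and Theorem 2 applies. ∎

Second, the radius in Theorem 3(i) has the optimal order. Fix any ratio $\gamma>\gamma^\star$. For every large $k_p$, Theorem 2 gives a non-convergent trajectory of the same problem with $z(0)=z^\star$ and $\|x(0)-x^\star\|=O(k_p)$.

Finally, boundedness in Theorem 3(ii) cannot be relaxed to any unbounded growth rate in $|y|$. In (14), replace the factor $A_j$ in front of the bracket by $a_j\in(0,A_j]$, where $a_j\to\infty$ arbitrarily slowly. The proof of Theorem 2 applies to each level $A=A_j\le|y(0)|$ with $a_j\ge\sqrt{k_i}$, with $a_j$ in place of $A$ in (15) and (16).

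## 7. Illustrative Example

The following example shows that Theorems 1 and 3 are specific to one constraint. Write $x=(\chi,\eta)\in\mathbb C\times\mathbb R$, and set $a=(\underline m\,\overline m)^{1/4}$ and $b=(\sqrt{\overline m}-\sqrt{\underline m})/a$. Consider

$$f=\frac{\eta^2}2,\qquad h=a\,e^{i\vartheta(|\chi|)}\chi,\qquad\vartheta(R)=-\frac{2b}{1+R^2}.$$

With the polar frame $e_r,e_\theta$ at $\chi$, the Jacobian of $h$ with respect to $\chi$ is $a(I+\sigma e_\theta e_r^\top)$ followed by the rotation through $\vartheta$. Here $R=|\chi|$ and $\sigma=R\,d\vartheta/dR=4bR^2/(1+R^2)^2\in[0,b]$. The singular values have product $a^2$ and difference $a\sigma$, so they lie in $[\sqrt{\underline m},\sqrt{\overline m}]$. With $q=\eta$, all assumptions of [1] hold.

Substitute $\chi=Re^{i\nu t}$, $\eta=0$ and $z=h/(i\nu)$ into the PI dynamics. The equations reduce to $\nu^2=a^2k_i$ and $k_p=\sigma k_i/\nu$. A periodic orbit with $0<R\le1$ therefore exists whenever

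$$\gamma\ge\gamma_2\doteq\big(\underline m^{-1/2}-\overline m^{-1/2}\big)^{-2}.$$

The value $\gamma_2$ is also the bound that the circle criterion [11] gives for (8). The table compares the bounds, with rounded values.

| $\overline m/\underline m$ | Bound of [1] | Two constraints: cycles from $\gamma_2$ | One constraint: $\gamma^\star$ |
|---|---|---|---|
| $4$ | $\underline m$ | $4\,\underline m$ | $10.0\,\underline m$ |
| $100$ | $\underline m$ | $1.23\,\underline m$ | $3.39\,\underline m$ |
| $\to\infty$ | $\underline m$ | $\underline m$ | $3.045\,\underline m$ |

On these orbits, $|\chi|=\sqrt{k_i}\,|z|\le1$ for all gains. With two constraints, increasing $k_p$ at a fixed ratio thus need not push the oscillations away from the solution.

## 8. Conclusion

For one nonlinear constraint, the high-gain PI flow converges globally when $k_i/k_p^2$ stays below the root $\gamma^\star$ of (9), and it can fail at any larger ratio. This more than triples the range of integral gains in [1], and no further uniform improvement is possible. Above the threshold, under Assumption 3, the worst-case region of attraction has radius of order exactly $k_p$.

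We have not settled the boundary case $\gamma=\gamma^\star$ for fixed $\overline m$. We also leave open the effect of requiring $\nabla f$ to be globally Lipschitz, which [1, Theorem 3] does not assume and (14) does not satisfy.

## Appendix A. Construction of the constraint

*Proof of Lemma 2.* In this appendix, primes denote ordinary derivatives. Choose $a,b>0$ with $\underline m<a^2<b^2<\overline m$ and

$$1/\underline m-1/a^2<\epsilon/2,\qquad1/b^2-1/\overline m<\epsilon.$$

Let $\Gamma$ be smooth, even and $\ell$-periodic, with $\Gamma(0)=0$, $|\Gamma|\le1/2$ and $1+\Gamma'^2\le b^2/a^2$. We require equality in the last bound outside a fraction at most $\underline m\epsilon/2$ of each period. A triangular wave with a short period and rounded corners has these properties.

Choose $\iota>0$ with $b^2(1+\iota)^2<\overline m$. Let $\chi$ be smooth and compactly supported, with $\chi(0)=0$, $\chi'(0)=1$ and $-\iota\le\chi'\le1$. For small $\theta>0$, set

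$$h(x)=bx_1+\frac{b\,\Gamma'(x_1)}{1+\Gamma'(x_1)^2}\;\theta\,\chi\Big(\frac{x_2-\Gamma(x_1)}\theta\Big).$$

Uniformly in $x$,

$$\nabla h=\frac b{1+\Gamma'^2}\Big[(1,\Gamma')+(1-\chi')\,\Gamma'\,(\Gamma',-1)\Big]+O(\theta),\tag{18}$$

and the remainder vanishes on the graph of $\Gamma$. Since $(1,\Gamma')$ and $(\Gamma',-1)$ are orthogonal,

$$H=b^2\,\frac{1+(1-\chi')^2\Gamma'^2}{1+\Gamma'^2}+O(\theta),\qquad\partial_1h\ge\frac{a^2}b-O(\theta).$$

The main term of $H$ lies in $[a^2,b^2(1+\iota)^2]$. Fix $\theta$ so small that $\underline m\le H\le\overline m$, $\partial_1h\ge a^2/(2b)$, and $h=bx_1$ for $|x_2|\ge1$.

The gradient lines of $h$ are the graphs of the solutions of $dx_2/dx_1=\partial_2h/\partial_1h$. The right side is smooth and bounded, and it is odd and $\ell$-periodic in $x_1$. By uniqueness, every solution is even. It therefore takes equal values at $\pm\ell/2$ and is $\ell$-periodic.

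Let $q(x)$ be the ordinate at $x_1=0$ of the gradient line through $x$. Then $q$ is smooth and $\ell$-periodic in $x_1$, with $\partial_2q>0$ and $\nabla q\perp\nabla h$. Also, $q=x_2$ for $|x_2|\ge1$. Along each gradient line, $h$ increases from $-\infty$ to $+\infty$. Hence $\Phi=(h,q)$ is a diffeomorphism.

The Jacobian of $\Phi$ is invertible, periodic in $x_1$, and constant for $|x_2|\ge1$. Thus the Jacobian, its inverse and its derivatives are bounded, which gives all the Lipschitz claims. Since $h(x_1+\ell,x_2)=h(x)+b\ell$, the period in $y$ is $\Pi=b\ell$. Property (a) follows from the choice of $b$.

By (18), the graph of $\Gamma$ is the gradient line $q=0$. On it, $y=bx_1$ and $H=b^2/(1+\Gamma'^2)$. Thus $H=a^2$ outside a fraction at most $\underline m\epsilon/2$ of each period, and (b) holds strictly for $\omega=0$. By uniform continuity, it holds for some $\omega\in(0,1)$. ∎

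## Appendix B. Comparison with the switched oscillator

*Proof of Lemma 3.* Require $\epsilon_0\le\min\{1,1/(4\overline m)\}$. We have $u(0)\ge0$. While $\xi\le-1/2$ and $u\ge0$, Eq. (11) gives

$$u_s\ge\frac1{4\overline m}-(\overline\delta+1)u.\tag{19}$$

Hence $S>0$. If $S$ is finite, then $u(S)=0$. If $S=\infty$, boundedness of $\xi$ gives $\liminf_{s\to\infty}u=0$. In both cases, (19) forces $\xi_S\doteq\lim_{s\to S}\xi(s)>-1/2$.

On $(0,S)$, we use $\xi\in(-1,\xi_S)$ as the independent variable:

$$u\,\frac{du}{d\xi}=-\delta u-G\xi+e.$$

Wherever $u\ge1$, we have $du/d\xi\ge-C_0$ with $C_0\doteq\overline\delta+1/\underline m+2$. The interval has length at most two, and $\liminf u=0$ at its right end. Therefore $u\le B\doteq1+2C_0$.

Let $u_\circ(\xi)$ be the velocity of the solution of $\xi_{ss}+\overline\delta\xi_s+G^\circ(\xi)\xi=0$ that starts at rest from $-1$. In the time $\overline\delta s$, this is the solution of Result 1 with $\alpha=\underline\gamma/\overline m$ and $\beta=\underline\gamma/\underline m$. Since $\underline\gamma>\gamma^\star$, it stops only beyond $\xi=1$. Thus

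$$d_0\doteq\tfrac12\min_{[-1/2,\,1]}u_\circ^2>0.$$

The difference $D\doteq(u_\circ^2-u^2)/2$ satisfies $D(-1)\le0$. Wherever $D>0$, we have $\delta u\le\overline\delta u_\circ$, so

$$\frac{dD}{d\xi}=\delta u-\overline\delta u_\circ+(G-G^\circ)\xi-e\le|G-G^\circ|+\epsilon_0(1+B).$$

Integrate, and let $\xi\to\xi_S$ along points where $u\to0$. This gives

$$d_0\le\int_{-1}^{\xi_S}|G-G^\circ|\,d\xi+2\epsilon_0(1+B).$$

Neither $B$ nor $d_0$ depends on $\epsilon_0$. Requiring also $\epsilon_0\le d_0/(3+2B)$ proves (12). ∎
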